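# Gaussian Inputs That Destabilize Adaptive Variable-Metric Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-metric projection algorithms whose metric is an exponentially weighted statistic of the input. The step size is constant, there is no regularization, and no independence assumption is made on the tapped delay line. For the normalized DCT-domain filter with at least 12 taps, we prove that no tuning is safe for all Gaussian inputs. Given any forgetting factor in (0,1) and any step size in (0,2), there is a stationary ergodic Gaussian input, with a rational and strictly positive spectral density, on which the weight error grows exponentially with probability one, even without measurement noise. The normalized LMS-Newton filter with at least three taps diverges in the same sense at every step size outside an explicit interval, and in particular at every sufficiently small one. On a smaller interval it converges, in the noiseless case, for *every* zero-mean stationary ergodic Gaussian input, with a rate bound independent of the spectrum. Both divergence results follow from one theorem, which transfers instability from periodic inputs to Gaussian ones.

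## 1. Introduction

The transform-domain adaptive filter (TDAF) [1, 2] and the LMS-Newton adaptive filter (LNAF) [3] are standard remedies for the slow convergence of the normalized least mean square (NLMS) algorithm on colored inputs. Yukawa and Yamada [4] treated both as projections in a time-varying metric, and proved convergence under an assumption of *small metric-fluctuations*. Their assumption involves the trajectory itself. Their analysis suggests two ways of meeting it: lowering the step size, and making the metric fluctuate less. Whether either measure guarantees stability was left open, even for stationary Gaussian inputs.

Other results do not answer this question. Variable-metric quasi-Fejér theory [5] requires summable increases of the metric, which a fixed forgetting factor does not provide. Statistical analyses such as [2, 3] use exact input statistics or independence approximations. On the negative side, Rupp [6] and Dallinger [7] showed that worst-case sequences can destabilize updates whose direction differs from the regressor. Periodic counterexamples are known for the signed-regressor algorithm [8] and, in online optimization, for Adam [9]. Rupp [10] found a lower step-size bound for a pseudo affine projection algorithm. We know of no earlier proof that TDAF or LNAF can diverge on a stationary Gaussian input.

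This paper provides such a proof. First, we show that TDAF based on the discrete cosine transform (DCT), with $N\ge12$ taps, diverges on some Gaussian input at every step size and every forgetting factor. The input is comb-filtered white noise plus a white floor, with parameters depending on the tuning. Second, we show that LNAF with $N\ge 3$ taps diverges on some Gaussian input whenever the step size lies outside an explicit interval. Third, we prove that LNAF does have step sizes that are safe for all Gaussian inputs. For fixed $N$, we determine the order of the smallest safe step size as the memory grows.

Section 2 describes the algorithms, and Section 3 treats periodic inputs. Section 4 states the main theorems, Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Projection Algorithms with an Input-Driven Metric

We write $\|\mathbf x\|_G:=(\mathbf x^TG\mathbf x)^{1/2}$ for $G\succ0$, and $\|\cdot\|$ for the Euclidean and spectral norms. The standard basis is $\mathbf e_1,\dots,\mathbf e_N$, and $\jmath$ is the imaginary unit. Throughout, $N\ge3$, $\gamma\in(0,1)$, and $\lambda\in(0,2)$.

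### 2.1. The Algorithm

Let $(u_k)_{k\in\mathbb Z}$ be a real input, $\mathbf u_k:=[u_k,\dots,u_{k-N+1}]^T$ the regressor, and $d_k:=\mathbf u_k^T\mathbf h^*$ the noiseless output. The algorithm [4, (11)] is

$$\mathbf h_{k+1}:=\mathbf h_k-\lambda\frac{\mathbf u_k^T\mathbf h_k-d_k}{\mathbf u_k^TG_k^{-1}\mathbf u_k}G_k^{-1}\mathbf u_k .\tag{1}$$

The error $\mathbf x_k:=\mathbf h_k-\mathbf h^*$ satisfies

$$\mathbf x_{k+1}=A_k\mathbf x_k,\qquad A_k:=I-\lambda\frac{G_k^{-1}\mathbf u_k\mathbf u_k^T}{\mathbf u_k^TG_k^{-1}\mathbf u_k}.\tag{2}$$

We consider metrics generated from $G_0\succ0$ by

$$G_{k+1}:=\gamma G_k+\mathcal M(\mathbf u_k\mathbf u_k^T),\tag{3}$$

where $\mathcal M$ is linear and preserves positive semidefiniteness. The *steady-state metric* is

$$\bar G_k:=\sum_{j\ge1}\gamma^{j-1}\mathcal M(\mathbf u_{k-j}\mathbf u_{k-j}^T),\qquad\text{so that}\quad G_k-\bar G_k=\gamma^k(G_0-\bar G_0).\tag{4}$$

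A *Gaussian input* will mean a stationary ergodic Gaussian process with zero mean and positive variance. The algorithm *diverges* on a random input if there is $c>0$ such that, for each deterministic $\mathbf h_0\ne\mathbf h^*$ and $G_0\succ0$,

$$\liminf_{k\to\infty}k^{-1}\log\|\mathbf h_k-\mathbf h^*\|\ge c\quad\text{almost surely (a.s.)}.$$

### 2.2. Two Metric Designs

The following designs are those of [4, Section 3.2].

**Example 1 (TDAF).** Let $V$ be the orthogonal DCT matrix, $V_{in}=\beta_i\cos(\pi i(n+\frac12)/N)$ for $0\le i,n<N$, where the $\beta_i>0$ normalize the rows. Let $\mathcal M(X):=V^T\operatorname{Diag}(VXV^T)V$, where $\operatorname{Diag}$ keeps the diagonal part. Then (3) is the usual running power estimate in each DCT channel.

**Example 2 (LNAF).** Let $\mathcal M(X):=X$. Up to a scalar factor, which does not affect (1), $G_k$ is the running estimate of the autocorrelation matrix.

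## 3. Periodic Inputs

Let the input be a real $P$-periodic sequence $b$ with nonzero regressors and $\bar G_k\succ0$. Using $G_k=\bar G_k$ in (2), define

$$\Pi(b):=A_{P-1}\cdots A_0,\qquad\Lambda(b):=P^{-1}\log\big(\text{spectral radius of }\Pi(b)\big).$$

We call $b$ *regular* if $b_k\neq0$ and $\bar G_k\succ0$ for all $k$. When $\lambda=1$, we require in addition that

$$\pi_k:=\mathbf u_{k-1}^TG_k^{-1}\mathbf u_k\tag{5}$$

be nonzero for all $k$ when $G_k=\bar G_k$. Regularity means that finitely many polynomials in $b$ do not vanish. Hence, if a linear space of $P$-periodic sequences has one regular element, almost all of its elements are regular.

**Proposition 1.** *Consider TDAF with $N\ge12$, and let $P:=N-1$.*

(a) *Almost every $P$-periodic $b$ is regular, and every regular one has $\Lambda(b)\ge0$.*

(b) *There is a $P$-periodic $b$ which, for all $\lambda\in(0,2)$ simultaneously, is regular and has $\Lambda(b)>0$.*

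*Proof.* See Appendix B. □

For LNAF, put $a:=(1+\gamma)/2$ and

$$\lambda_-:=\frac{1-\gamma^N}{1+a^N\sec^N(\pi/N)},\qquad\lambda_+:=\frac{1-\gamma^N}{1-a^N}.\tag{6}$$

Then $0<\lambda_-<1<\lambda_+<2$. For a set $Z$ of $N$ distinct roots of unity that is closed under conjugation, let $\mathcal L_Z$ be the space of real sequences $b_k=\sum_{z\in Z}c_zz^k$.

**Proposition 2.** *Consider LNAF, and let $b\in\mathcal L_Z$ have all $c_z\ne0$. Then $\bar G_k\succ0$, and $e^{\Lambda(b)}$ is the largest modulus of a zero of*

$$q(\zeta):=(1-\mu)\prod_{z\in Z}(\zeta-z)+\mu\prod_{z\in Z}(\zeta-\gamma z),\qquad\mu:=\frac{\lambda}{1-\gamma^N}.\tag{7}$$

*If $\lambda\in[\lambda_-,\lambda_+]$, then $\Lambda(b)<0$ for every $Z$. Otherwise, $\Lambda(b)>0$ for some $Z$.*

*Proof.* See Appendix C. □

## 4. A Stochastic Analysis

### 4.1. From Periodic Inputs to Gaussian Inputs

Let $\mathcal L$ be a shift-invariant linear space of real $P$-periodic sequences, with inner product $\sum_{k=0}^{P-1}b_kb'_k$. Given $r\in(0,1)$, let $(b^{(k)})_{k\in\mathbb Z}$ be the stationary $\mathcal L$-valued process satisfying

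$$b^{(k+1)}=rb^{(k)}+\sqrt{1-r^2}\,g^{(k)},$$

where the $g^{(k)}$ are independent standard Gaussian elements of $\mathcal L$. With independent standard white Gaussian noise $(\xi_k)$ and $\sigma>0$, define

$$u_k:=b^{(k)}_k+\sigma\xi_k .\tag{8}$$

Its covariance at lag $l$ is $r^{|l|}P^{-1}\sum_zz^l+\sigma^2\mathbb 1_{\{l=0\}}$, where $z$ ranges over the frequencies of $\mathcal L$. Thus (8) is a Gaussian input whose spectral density is rational and at least $\sigma^2$.

**Assumption 1.** Every regular $b\in\mathcal L$ has $\Lambda(b)\ge0$, and some regular $b\in\mathcal L$ has $\Lambda(b)>0$.

**Theorem 1.** *Consider (1) with any metric of the form (3). Under Assumption 1, for every sufficiently small $\sigma>0$ there is $r_0<1$ such that the algorithm diverges on the input (8) for each $r\in(r_0,1)$.*

*Proof.* See Appendix D. □

### 4.2. Safe and Unsafe Step Sizes

**Theorem 2.** *Consider TDAF with any $N\ge12$, $\gamma\in(0,1)$, and $\lambda\in(0,2)$. Let*

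$$u_k=v_k+\sigma\xi_k,\qquad v_k=\rho\,v_{k-N+1}+\sqrt{1-\rho^2}\,\xi'_k,\tag{9}$$

*where $\xi,\xi'$ are independent standard white Gaussian noises and $v$ is stationary. If $\sigma>0$ is sufficiently small, and then $\rho<1$ is sufficiently close to one, the algorithm diverges on this input.*

*Proof.* Let $\mathcal L$ consist of all $(N-1)$-periodic sequences. Proposition 1 gives Assumption 1, and (8) becomes (9) with $\rho=r^{N-1}$. □

**Theorem 3.** *Consider LNAF with $N\ge3$ and $\gamma\in(0,1)$.*

(a) *If $\lambda\in(0,\lambda_-)\cup(\lambda_+,2)$, the algorithm diverges on some Gaussian input with a rational, strictly positive spectral density.*

(b) *There is a constant $K_N$, depending only on $N$, with the following property. If $|1-\lambda|\le\gamma^{K_N}$, then for every Gaussian input, every $\mathbf h_0$, and every $G_0\succ0$,*

$$\limsup_{k\to\infty}k^{-1}\log\|\mathbf h_k-\mathbf h^*\|\le\tfrac14\log\gamma\quad\text{a.s.}\tag{10}$$

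*Proof.* Part (a) is Theorem 1 applied to a space $\mathcal L_Z$ supplied by Proposition 2. For (b), see Appendix E. □

**Remark 1 (On Theorem 1).** The theorem does not follow by continuity. Gaussian noise repeatedly takes the input far from any periodic signal, and such rare events can destroy exponential growth by turning the error into a contracting direction. This is the familiar source of discontinuity of Lyapunov exponents [11]. That noise can restore the growth is known when the matrices themselves are randomly perturbed [12]. Here only one scalar per step is perturbed, and it also alters all later metrics. We show that arbitrarily small input perturbations restore the growth. We then compare waiting times in the manner of [13].

**Remark 2 (On Theorem 2).** For a $P$-periodic input, (3) gives $\gamma^P\bar G_0\preceq\bar G_k\preceq\gamma^{-P}\bar G_0$. Proposition 1 therefore gives instability with arbitrarily small relative metric-fluctuations. There is no conflict with [4, Theorem 1], whose Assumption 2(b) must fail along the growing trajectories.

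**Remark 3 (On Theorem 3).** For fixed $N$ and $\gamma\to1$,

$$\lambda_-\sim\frac{N(1-\gamma)}{1+\sec^N(\pi/N)},\qquad 2-\lambda_+\sim\frac{(N-1)(1-\gamma)}2 .$$

Together with (b), this shows that the set of step sizes safe for all Gaussian inputs is at a distance of exact order $1-\gamma$ from both 0 and 2. The number $\mu$ in (7) is the gain relative to recursive least squares. Its lower threshold tends to $1/2$ as $\gamma\to1$ and then $N\to\infty$, in agreement with the classical gain margin of linear-quadratic designs [14].

**Remark 4 (On measurement noise).** Two runs with the same input and the same measurement noise differ by a solution of (2). Hence, whenever the algorithm diverges, the following holds a.s. For any noise sequence, the initial vectors that give a bounded error lie in a proper affine subspace.

## 5. Numerical Examples

The table evaluates (6) for two pairs of filter length and forgetting factor that appear in [4]. No simulation is involved.

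| $N$ | $\gamma$ | $\lambda_-$ | $\lambda_+$ |
|---|---|---|---|
| 256 | $1-10^{-3}$ | 0.119 | 1.880 |
| 1024 | $1-10^{-4}$ | 0.050 | 1.950 |

In both cases, LNAF with the apparently cautious choice $\lambda=0.02$ diverges on some Gaussian input. With $\lambda=1$ it converges on all of them. For TDAF, neither choice is safe.

## 6. Conclusion

Stationarity, Gaussianity, a small step size, and a long memory do not together guarantee the stability of an input-driven projection algorithm. The DCT-domain filter with at least 12 taps has no step size that is safe for all Gaussian inputs. The LMS-Newton filter has such step sizes, but for $N\ge3$ they cannot be small compared with $1-\gamma$.

The destabilizing inputs are strongly colored and depend on the tuning, and we have not quantified the parameters $\sigma$ and $r$. The exact safe range of LNAF remains open, as does the behavior of regularized variants and of metrics not of the form (3).

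## Appendices

### A. Two Standard Tools

**Fact 1.** Let $X\ge0$ be an $L^2$-limit of polynomials of degree at most $d$ in jointly Gaussian variables, with $EX>0$. Then, with an absolute constant $C_0$,

$$EX^2\le9^d(EX)^2,\qquad\Pr(X\le\varepsilon EX)\le C_0d\,\varepsilon^{1/d}\quad(\varepsilon>0).$$

The first bound follows from hypercontractivity [15, Chapter 5]. The second is the Carbery–Wright inequality [16, Theorem 8]. In particular, $E\log^2(X/EX)$ is bounded in terms of $d$ alone.

Next, let $\Pi$ be a real matrix whose spectral radius exceeds $\theta>0$. Write $\mathbf y=\mathbf y^++\mathbf y^-$, where $\mathbf y^+$ is the spectral component belonging to the eigenvalues of largest modulus.

**Fact 2.** There are norms $|\cdot|$ on the two spectral subspaces and $\varepsilon_0>0$ such that the cone $\mathcal C:=\{\mathbf y:|\mathbf y^+|>|\mathbf y^-|\}$ has the following properties.

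(a) Every matrix within $\varepsilon_0$ of $\Pi$ maps $\mathcal C$ into itself, and multiplies $|\mathbf y^+|$ by at least $\theta$ on $\mathcal C$.

(b) For a sequence $(\Pi_j)_{j\ge J}$ of such matrices, possibly complex, there is a linear map $\Gamma$ such that the orbit of $\mathbf y$ enters $\mathcal C$ if and only if $\mathbf y^+\ne\Gamma\mathbf y^-$. If the $\Pi_j$ depend holomorphically on a parameter, so does $\Gamma$.

*Proof.* Increase $\theta$, if necessary, so that it exceeds the moduli of the other eigenvalues. Choose norms with $|\Pi\mathbf y^+|\ge\theta_+|\mathbf y^+|$ and $|\Pi\mathbf y^-|\le\theta_-|\mathbf y^-|$, where $\theta_-<\theta<\theta_+$. This gives (a) for small $\varepsilon_0$.

Write $\Pi_j=\begin{bmatrix}a_j&b_j\\c_j&d_j\end{bmatrix}$ in block form. For small $\varepsilon_0$, the equations

$$\Gamma_j=(a_j-\Gamma_{j+1}c_j)^{-1}(\Gamma_{j+1}d_j-b_j)$$

define a uniform contraction on sequences of maps of norm at most one. The fixed point is a uniform limit of holomorphic iterates.

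Along an orbit, $\mathbf y_j^+-\Gamma_j\mathbf y_j^-$ is multiplied by $a_j-\Gamma_{j+1}c_j$. If this vector is zero, the orbit stays outside $\mathcal C$. Otherwise it grows at a rate above $\theta$, whereas an orbit staying outside $\mathcal C$ grows at a rate below $\theta$. Take $\Gamma:=\Gamma_J$. □

### B. Proof of Proposition 1

Write $b_k=\sum_{z^P=1}c_zz^k$, so that $c_1$ is the mean of $b$. Put

$$\mathbf a(z):=[1,z^{-1},\dots,z^{-(N-1)}]^T,\qquad\mathbf v(z):=V\mathbf a(z),\qquad\mathbf n:=\mathbf e_1-\mathbf e_N .$$

The $P$ vectors $\mathbf a(z)$ are linearly independent, and $\mathbf n^T\mathbf a(z)=0$. Summing two geometric series and using $z^N=z$ gives, for $z\neq1$,

$$v_i(z)=\frac{\omega_i}{\operatorname{Re}z-\nu_i}\times\begin{cases}\operatorname{Re}z-1,&i\text{ even},\\ \jmath\operatorname{Im}z,&i\text{ odd},\end{cases}\tag{B.1}$$

where $\nu_i:=\cos(\pi i/N)$ and $\omega_i:=\beta_i\cos(\pi i/2N)>0$. The denominator is nonzero. Indeed, $\operatorname{Re}z=\nu_i$ would imply $z=z^N=\pm1$, hence $z=-1$, while $\nu_i>-1$. Thus all entries of $\mathbf v(z)$ are nonzero when $z\ne\pm1$.

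The steady-state power in channel $i$ is

$$s_k^{(i)}=\sum_{z,z'}c_zc_{z'}v_i(z)v_i(z')\frac{(zz')^k}{zz'-\gamma}.\tag{B.2}$$

We use (B.2) to extend all quantities rationally to complex coefficients $c_z$. A rational function that is defined and nonzero at one complex point is nonzero for almost every real $b$. The same holds within the subspace $c_1=0$.

*Proof of (a).* At $b_k=z^k$ with $z\ne\pm1$, all the powers (B.2) are nonzero and $\pi_k=N(z^2-\gamma)/z\ne0$. Hence almost every real $b$ is regular. Since $\mathbf u_k^T\mathbf n=0$, we have $\Pi(b)\mathbf n=\mathbf n$, so $\Lambda(b)\ge0$. □

*Proof of (b).* **Step 1: a criterion independent of $\lambda$.** Let $U$ and $F$ have the columns $\mathbf u_k$ and $\bar G_k^{-1}\mathbf u_k$, respectively, for $0\le k<P$. Let $S:=U^TF$ have diagonal part $D\succ0$ and strictly lower triangular part $L$.

Write (2) as $\mathbf x_{k+1}=\mathbf x_k-m_k\bar G_k^{-1}\mathbf u_k$. The vector $\mathbf m$ of these coefficients satisfies $(D/\lambda+L)\mathbf m=U^T\mathbf x_0$, so

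$$\Pi(b)=I-F(D/\lambda+L)^{-1}U^T.$$

If $\det S<0$, the real matrix $(D/\lambda+L)^{-1}S$ has negative determinant, and hence a negative eigenvalue. Then $\Pi(b)$ has a real eigenvalue greater than one, for every $\lambda>0$. The condition $\det S<0$ is open. By (a), it therefore suffices to meet it for one $b$ with nonzero regressors and $\bar G_k\succ0$.

Since $U^T\mathbf n=\mathbf 0$ and $\mathbf n^T\mathbf n=2$,

$$2\det S=\det[U,\mathbf n]\,\det[F,\mathbf n].$$

The first factor is a nonzero constant times $\prod_zc_z$. When the other coefficients are nonzero, it changes sign as $c_1$ passes through zero. It remains to show that $\Delta:=\det[F,\mathbf n]$ does not vanish identically on $c_1=0$.

**Step 2: choice of a frequency.** The real polynomial

$$f(\zeta):=4(\zeta^4-\gamma)(\zeta^2-\gamma)-2(\zeta^3-\gamma)(\zeta^2-\gamma)-(\zeta^3-\gamma)^2$$

has degree six, and the product of its zeros is $\gamma^2/3<1$. It therefore has at most four nonreal zeros on the unit circle. Six numbers satisfy $\zeta^3=1$ or $\zeta^4=1$. Since $P\ge11$, we can choose $\zeta$ with

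$$\zeta^P=1,\qquad\zeta^3\ne1,\qquad\zeta^4\ne1,\qquad f(\zeta)\neq0.$$

Put $y:=\zeta^2$. Then $y\ne\pm1$ and $\operatorname{Re}y\ne\operatorname{Re}\zeta$.

**Step 3: expansion of $\Delta$.** Set $c_1=0$ and $c_y=1$, and let the vector $c$ of the remaining coefficients be small. For $z\notin\{1,y\}$, put $w_z:=c_z(z/y)^kv_i(z)/v_i(y)$. By (B.2), the $(i,k)$ entry of $VF$ is

$$\frac{y^2-\gamma}{y^kv_i(y)}\cdot\frac{1+\sum_zw_z}{1+\sum_z\alpha_zw_z+\sum_{z,z'}\alpha_{z,z'}w_zw_{z'}},\qquad\alpha_z:=\frac{2(y^2-\gamma)}{yz-\gamma},\quad\alpha_{z,z'}:=\frac{y^2-\gamma}{zz'-\gamma}.$$

In the second fraction, the coefficient of $w_z$ is $1-\alpha_z$. It is nonzero, because $2y^2=yz+\gamma$ is impossible for $\gamma<1$. The coefficient of $w_\zeta^2$ is

$$\alpha_*:=\alpha_\zeta^2-\alpha_\zeta-\alpha_{\zeta,\zeta}=\frac{(\zeta^4-\gamma)f(\zeta)}{(\zeta^3-\gamma)^2(\zeta^2-\gamma)}\ne0 .$$

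Multiply row $i$ of $V[F,\mathbf n]$ by $v_i(y)^2$. Multiply column $k<P$ by $y^{2k}/(y^2-\gamma)$, and replace these $P$ columns by their Fourier coefficients in $k$. All these operations are invertible. With products and quotients of vectors taken entrywise, the resulting columns are as follows.

- At frequency $y$: $\mathbf v(y)+O(\|c\|)$.
- At frequency $z\notin\{1,y\}$: $(1-\alpha_z)c_z\mathbf v(z)+O(\|c\|^2)$.
- At frequency $1$: $\mathbf q(c)+O(\|c\|^3)$, where $\mathbf q$ is homogeneous quadratic. Its $c_\zeta^2$ coefficient is $\alpha_*\mathbf v(\zeta)^2/\mathbf v(y)$.
- The last column: $\mathbf v(y)^2\,V\mathbf n$.

The homogeneous part of lowest possible degree of the determinant is thus $\prod_{z\ne1,y}(1-\alpha_z)c_z$ times a quadratic form in $c$. The $c_\zeta^2$ coefficient of that form is nonzero provided that the $N$ vectors

$$\mathbf v(z)\ \ (z\ne1),\qquad\mathbf v(\zeta)^2/\mathbf v(y),\qquad\mathbf v(y)^2\,V\mathbf n\tag{B.3}$$

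are linearly independent.

**Step 4: independence.** Consider a vanishing combination of (B.3), with coefficients $p_z$, $p$, and $p'$. The even rows of $V$ are symmetric, so $V\mathbf n$ vanishes at even $i$. By (B.1), the rational function

$$\nu\mapsto\sum_{z\neq1}p_z\frac{\operatorname{Re}z-1}{\operatorname{Re}z-\nu}+p\,\frac{(\operatorname{Re}\zeta-1)^2}{\operatorname{Re}y-1}\cdot\frac{\operatorname{Re}y-\nu}{(\operatorname{Re}\zeta-\nu)^2}$$

vanishes at the $n:=\lceil N/2\rceil$ points $\nu_i$ with $i$ even.

For $z\ne1$, $\operatorname{Re}z$ takes $n-1$ distinct values. The function therefore has a common denominator of degree $n$ and a numerator of degree less than $n$, so it vanishes identically. Its double pole gives $p=0$.

Now multiply the combination by $(V\mathbf n)^T$. This gives $p'\sum_{i\text{ odd}}v_i(y)^2(V\mathbf n)_i^2=0$. Since $v_i(y)^2<0$ for odd $i$, we get $p'=0$. Finally all $p_z=0$, by independence of the $\mathbf v(z)$. □

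### C. Proof of Proposition 2

The reduction of a sinusoidally driven filter to a time-invariant system goes back to [17]. The convexity argument below is that of the secant condition [18].

We have $\mathbf u_k=C^k\mathbf u_0$ for a real matrix $C$ with spectrum $Z$, and $C^P=I$ for a common period $P$. Since all $c_z\ne0$, any $N$ consecutive regressors span $\mathbb R^N$. Thus $\bar G_k=C^k\bar G_0(C^T)^k\succ0$.

Put $\tau:=\mathbf u_0^T\bar G_0^{-1}\mathbf u_0$. From $\det\bar G_1=\det\bar G_0$ and (3), we get $\tau/(\gamma+\tau)=1-\gamma^N$. Also $\bar G_1^{-1}\mathbf u_0=\bar G_0^{-1}\mathbf u_0/(\gamma+\tau)$. Hence

$$A_0=I-\mu\bar G_1^{-1}\mathbf u_0\mathbf u_0^T,\qquad A_k=(C^T)^{-k}A_0(C^T)^k,\qquad\Pi(b)=(C^TA_0)^P.$$

The characteristic polynomial of $C^TA_0$ is affine in $\mu$, because $\mu$ multiplies a rank-one matrix. At $\mu=0$ its zeros form $Z$. At $\mu=1$ we have

$$C^TA_0=\gamma C^T\bar G_1^{-1}\bar G_0=\gamma\bar G_0^{-1}C^{-1}\bar G_0,$$

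whose spectrum is $\gamma Z$. This proves (7).

Suppose that $q(\zeta)=0$ and $|\zeta|\ge1$. Then $\zeta\notin Z$, and

$$\prod_{z\in Z}w_z=1-\frac1\mu,\qquad w_z:=\frac{\zeta-\gamma z}{\zeta-z}=1+\frac{1-\gamma}{\zeta/z-1}.$$

The $w_z$ are distinct and satisfy $\operatorname{Re}w_z\ge a$. In particular, $\mu\ne1$.

If $\mu>1$, then $1-1/\mu>a^N$, which means $\lambda>\lambda_+$.

If $\mu<1$, the product is negative, so the arguments $\phi_z\in(-\pi/2,\pi/2)$ of the $w_z$ satisfy $\sum|\phi_z|\ge\pi$. Convexity of $\log\sec$ gives

$$\frac1\mu-1\ge a^N\prod_z\sec\phi_z\ge a^N\sec^N(\pi/N).$$

Equality throughout would make all $w_z$ equal. Thus $\lambda<\lambda_-$.

Conversely, let $\lambda\notin[\lambda_-,\lambda_+]$. Then $1-1/\mu$ has an $N$th root $w\ne1$ with $\operatorname{Re}w>a$. The number $\zeta:=(w-\gamma)/(w-1)$ has modulus greater than one, and it is a zero of (7) when every $z$ is replaced by $1$. By continuity of zeros, the set

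$$Z=\{e^{2\pi\jmath(2l-N-1)/P}:1\le l\le N\}$$

gives $\Lambda(b)>0$ for large $P$. □

### D. Proof of Theorem 1

The first step is deterministic. Its essential feature is that the tolerance $\delta_1(b)$ does not depend on the size $\delta$ of the corrective perturbation.

**Lemma 1.** *Let $b$ be regular, $\Lambda(b)\ge0$, and $\eta>0$. There is $\delta_1(b)\in(0,1]$ with the following property. For any $\delta,K>0$, there are a multiple $m$ of $P$, numbers $\delta',c>0$, and a Borel map $\mathbf x\mapsto w(\mathbf x)$ into sequences supported in $[0,m)$ with $\|w(\mathbf x)\|\le\delta$, such that the conditions*

$$\begin{aligned}\|G_k\|&\le K&&(-m\le k<0),\\|u_k-b_k-w_k(\mathbf x_0)|&\le\delta'&&(-m\le k<m),\\|u_k-b_k|&\le\delta_1(b)&&(m\le k<n),\end{aligned}$$

*for a run of the algorithm on $[-m,n)$ with $n\ge m$ a multiple of $P$, imply*

$$\|\mathbf x_n\|_{G_n}\ge c\,e^{(\Lambda(b)-\eta)n}\|\mathbf x_0\|_{G_0}.\tag{D.1}$$

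*The statement remains true if $m$ is increased or $\delta'$ is decreased.*

*Proof.* In this proof $\bar G_k$ is the steady-state metric of $b$. Apply Fact 2 to $\Pi(b)$ with $\theta:=e^{(\Lambda(b)-\eta)P}$.

**Step 1: staying in the cone.** If $|u_j-b_j|\le\varepsilon\le1$ for $l-N<j<k$, then (3) gives

$$\|G_k-\bar G_k\|\le\gamma^{k-l}\|G_l-\bar G_l\|+C_b\,\varepsilon,\tag{D.2}$$

with $C_b$ independent of $k$, $l$, and $\varepsilon$. We can therefore fix $\delta_1=\delta_1(b)$ so small that the following holds for multiples $l\le n$ of $P$. If $\|G_l-\bar G_l\|\le\delta_1$ and $|u_j-b_j|\le\delta_1$ for $l-N<j<n$, then $G_n\succeq\bar G_0/2$, and all one-period products between $l$ and $n$ are within $\varepsilon_0$ of $\Pi(b)$. If also $\mathbf x_l\in\mathcal C$, then

$$|\mathbf x_n^+|\ge\theta^{(n-l)/P}|\mathbf x_l^+|.\tag{D.3}$$

**Step 2: an analytic alternative.** Call a unit vector $\mathbf x$ *admissible* if $\lambda\ne1$, or if $\lambda=1$ and $\mathbf x$ is orthogonal to the regressor of $b$ at time $-1$. Fix such an $\mathbf x$ and a large $m_0>2N$. Start from $(\mathbf x,\bar G_0)$ and apply the input $b+w$, where $w$ is supported in $[0,m_0)$.

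Let $\Omega\subset\mathbb R^{m_0}$ be the set of $w$ for which no regressor vanishes. It contains $0$. Since all $b_k\neq0$, its complement is a finite union of affine subspaces of codimension $N$. Hence $\Omega$ is open and connected.

Call $w\in\Omega$ *successful* if $\mathbf x_{jP}\in\mathcal C$ for all large $j$. We have $G_k-\bar G_k=O(\gamma^k)$, locally uniformly for complex $w$. By Fact 2(b), the unsuccessful $w$ are therefore, locally and for large $J$, the zeros of the analytic function

$$\mathbf x_{JP}^+(w)-\Gamma(w)\,\mathbf x_{JP}^-(w).\tag{D.4}$$

By the identity theorem, either no $w$ is successful, or the successful ones are dense in $\Omega$.

**Step 3: some perturbation is successful.** Suppose that none is. Consider an input $b+w^0$ with a gap, $u_N=\dots=u_{2N-1}=0$, in which $\mathbf u_{2N-1}$ is the only vanishing regressor. Call the other samples in $[0,m_0)$ *free*.

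Fill the gap so that $\mathbf u_{2N-1}=\varepsilon\mathbf v$, where $\mathbf v\ne\mathbf 0$ is arbitrary, and let $\varepsilon\to0$. All the metrics, the map $\Gamma$, and all $A_k$ with $k\ne2N-1$ have limits independent of $\mathbf v$. Because of the normalization, $A_{2N-1}$ still depends on $\mathbf v$ in the limit. The vanishing of (D.4) gives

$$\Psi\Big(I-\lambda\frac{G^{-1}\mathbf v\mathbf v^T}{\mathbf v^TG^{-1}\mathbf v}\Big)\mathbf x'=\mathbf 0\qquad\text{for all }\mathbf v\ne\mathbf 0.\tag{D.5}$$

Here $G:=G_{2N-1}$, $\mathbf x':=A_{2N-2}\cdots A_0\mathbf x$, and $\Psi$ is $A_{JP-1}\cdots A_{2N}$ followed by $\mathbf y\mapsto\mathbf y^+-\Gamma\mathbf y^-$, all evaluated at $w^0$.

Taking $\mathbf v\perp\mathbf x'$ in (D.5) gives $\Psi\mathbf x'=\mathbf 0$. Then $(\mathbf v^T\mathbf x')\Psi G^{-1}\mathbf v=\mathbf 0$ for all $\mathbf v$, so $\mathbf x'=\mathbf 0$ or $\Psi=0$. For $\lambda\ne1$ this is a contradiction, since each $A_k$ is invertible.

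For $\lambda=1$, the range of $A_k$ is $\mathbf u_k^\perp$, and $A_k$ maps $\mathbf u_{k-1}^\perp$ bijectively onto it when $\pi_k\ne0$. We claim that no $\pi_k$ with $k\ge0$ and $k\ne2N-1,2N$ vanishes identically as a rational function of the free samples.

- For $k<N$, and for $k\ge m_0$ with $m_0$ large, let the free samples be those of $b$. Regularity and $G_k-\bar G_k\to0$ give $\pi_k\neq0$.
- For $N\le k\le2N-2$, take $u_{k-N}=\varepsilon$ and $u_{k-N+1}=\varepsilon^2$, with the other free samples zero.
- For $2N<k<m_0$, take $u_{k-1}=\varepsilon^2$ and $u_k=\varepsilon$, with the other free samples zero.

In the last two cases, $\mathbf u_{k-1}$ and $\mathbf u_k$ become parallel as $\varepsilon\to0$, so $\pi_k\ne0$ for small $\varepsilon>0$. This proves the claim.

We may thus choose $w^0$ with all these countably many $\pi_k$ nonzero. Then $\mathbf x'\ne\mathbf 0$, and $A_{JP-1}\cdots A_{2N}$ has range $\mathbf u_{JP-1}^\perp$. This space contains the range of the last one-period product. For large $J$ it therefore meets $\mathcal C$, by Fact 2(a). Hence $\Psi\ne0$, again a contradiction.

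**Step 4: compactness.** Each admissible $\mathbf x$ now has a successful $w$ with $\|w\|\le\delta$. Choose a multiple $l\ge m_0+N$ of $P$ at which $\mathbf x_l\in\mathcal C$ and $\|G_l-\bar G_l\|<\delta_1$. These conditions, and a positive lower bound on $|\mathbf x_l^+|$, persist under small changes of $\mathbf x$, of $G_0$, and of the finitely many samples involved.

Cover the compact set of admissible vectors by finitely many such neighborhoods. This defines a finitely valued Borel map $w$, which depends only on the direction of $\mathbf x$ and is set to zero off the cover.

Take $\delta'\le\delta_1$ small and $m$ large, exceeding all the times $l$. By (D.2), the hypotheses on $[-m,0)$ put $G_0$ as close to $\bar G_0$ as required. When $\lambda=1$, we have $\mathbf x_0\perp\mathbf u_{-1}$, so the direction of $\mathbf x_0$ lies in the cover. Now (D.3) gives (D.1). □

*Proof of Theorem 1.* Put $\Lambda_1:=\min(\Lambda,1)$. The function $\Lambda$ is continuous on the regular elements of $\mathcal L$. Assumption 1 therefore gives $\bar\Lambda:=E\Lambda_1(b^{(0)})>0$.

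**Step 1: the loss in an arbitrary step.** Define

$$\chi_k:=|1-\lambda|\quad(\lambda\ne1),\qquad\chi_k:=\frac{|\pi_k|}{\|\mathbf u_{k-1}\|_{G_k^{-1}}\|\mathbf u_k\|_{G_k^{-1}}}\quad(\lambda=1).$$

For $k\ge1$ we have $\|\mathbf x_{k+1}\|_{G_k}\ge\chi_k\|\mathbf x_k\|_{G_k}$. For $\lambda\ne1$, this holds because $A_k$ is a relaxed orthogonal projection in the $G_k$-metric. For $\lambda=1$, it follows from Bessel's inequality, since $\mathbf x_k$ is $G_k$-orthogonal to $G_k^{-1}\mathbf u_{k-1}$. As $G_{k+1}\succeq\gamma G_k$,

$$\|\mathbf x_{k+1}\|_{G_{k+1}}\ge\sqrt\gamma\,\chi_k\|\mathbf x_k\|_{G_k}.\tag{D.6}$$

Finitely many samples of (8) have a joint density, and $\pi_k\neq0$ for a nonzero constant input. Thus $\mathbf x_1\ne\mathbf 0$ and all $\chi_k>0$ a.s.

We claim that there is a constant $C$, uniform for $(\sigma,r)$ near $(0,1)$, with

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\log^2(\sqrt\gamma\chi_k)\le C\quad\text{a.s.}\tag{D.7}$$

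Only $\lambda=1$ needs proof. With $\bar G_k$ in place of $G_k$, we can write $\chi_k^2=X_k/Y_k\le1$. Here $X_k:=(\mathbf u_{k-1}^T\operatorname{adj}(\bar G_k)\mathbf u_k)^2$, and $Y_k$ is the product of the two corresponding quadratic forms. Fact 1 applies to both, with $d=4N$.

Their means are uniformly convergent series of Gaussian moments. As $(\sigma,r)\to(0,1)$, they tend to the means for the periodic input $b^{(0)}$, which are positive by regularity. Fact 1 and the ergodic theorem give (D.7) for the steady-state metric. They also give $\log X_k=o(k)$ and $\log Y_k=o(k)$ a.s. The exponentially small difference in (4) therefore changes $\log\chi_k$ by $o(1)$, which proves (D.7).

**Step 2: constants.** Fix a small $\eta>0$ and restrict to $\sigma\le1$. By Markov's inequality, there is $K_0$, independent of $\sigma$ and $r$, with $\Pr(\|\bar G_0\|>K_0-1)<\eta$.

Choose $\delta_1>0$ and $K_1$ so that the regular $b$ with $\delta_1(b)\ge\delta_1$ and $\max_k|b_k|\le K_1$ have outer Gaussian measure greater than $1-\eta$. Let $K$ bound the metric over any interval that starts with $\|G\|\le K_0$ and whose regressors have entries bounded by $K_1+1$.

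Apply Lemma 1 to each of these $b$, with this $K$ and $\delta:=\delta_1/8$, arranging that $\delta'(b)\le\delta_1/2$. Surround $b$ by an open ball in the maximum norm, of radius at most $\delta'(b)/3$, on which $\Lambda\le\Lambda(b)+\eta$.

Finitely many of these balls, with centers $b^j$, cover measure greater than $1-\eta$. Choose a common $m$ for them, and let $\delta'$ and $c$ be the smallest of their constants. Put

$$M:=\lceil e^{4\delta^2/\sigma^2}\rceil,\qquad T:=2mM .$$

**Step 3: good blocks.** Divide time into blocks $[t,t+T)$, each made of $M$ segments of length $2m$. Call a block *good* if the following hold.

1. $\|G_t\|\le K_0$, and $b^{(t)}$ lies in one of the balls. Let $b^j$ be the center of the first such ball, and $w$ its map from Lemma 1.
2. $|b_k^{(k)}-b_k^{(t)}|\le\delta'/3$ for $t-N\le k<t+T$.
3. $|\sigma\xi_k|\le\delta_1/2$ for $t-N\le k<t+T$.
4. One of the first $\lceil\eta M\rceil$ segments, with midpoint $t'$, satisfies $|\sigma\xi_k-w_{k-t'}(\mathbf x_{t'})|\le\delta'/3$ throughout.

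Condition 3 fails with probability at most $2(T+N)e^{-8\delta^2/\sigma^2}$, which tends to zero with $\sigma$.

For condition 4, recall that a standard Gaussian vector $\boldsymbol\xi$ and a symmetric set $B$ satisfy

$$\Pr(\sigma\boldsymbol\xi\in w+B)\ge e^{-\|w\|^2/2\sigma^2}\Pr(\sigma\boldsymbol\xi\in B).$$

This follows by translating the density and using $\cosh\ge1$.

Condition on the whole process $(b^{(k)})$, suppose that $b^{(t)}$ lies in a ball, and condition on the noise before a given segment. The vector $\mathbf x_{t'}$ depends only on samples before $t'$. Treating the two halves of the segment in turn, we find that it meets the requirement in condition 4 with probability at least $\frac12e^{-\delta^2/2\sigma^2}$ for small $\sigma$. The conditional probability that no segment does so is at most

$$\exp\big(-\tfrac12\eta Me^{-\delta^2/2\sigma^2}\big),$$

which also tends to zero with $\sigma$.

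Fix $\sigma$ so small that both failure bounds are below $\eta$, that $\eta M\ge1$, and that $\eta T\ge|\log c|$. Then take $r$ so close to one that condition 2 fails with probability below $\eta$.

The process $(b^{(k)},\xi_k)$ is mixing, so the ergodic theorem applies along the blocks. Together with (4), it controls conditions 1–3. The strong law for bounded martingale differences controls condition 4. Thus the blocks that are not good have upper density at most $5\eta$ a.s.

**Step 4: growth.** In a good block, Lemma 1 applies to $b^j$ with time origin $t'\le t+2\eta T$. Since $0\le\Lambda_1\le1$, it yields

$$\log\frac{\|\mathbf x_{t+T}\|_{G_{t+T}}}{\|\mathbf x_{t'}\|_{G_{t'}}}\ge\big(\Lambda_1(b^{(t)})-5\eta\big)T .$$

The steps outside these intervals $[t',t+T)$ have upper density at most $7\eta$. We bound their total loss, including that of an unfinished final block, by (D.6), (D.7), and the Cauchy–Schwarz inequality. The ergodic theorem for $\Lambda_1(b^{(t)})$ then gives

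$$\liminf_{n\to\infty}\frac1n\log\|\mathbf x_n\|_{G_n}\ge\bar\Lambda-10\eta-\sqrt{7\eta C}\quad\text{a.s.}$$

The right side is positive for small $\eta$. Finally, $\log^+\|G_n\|=o(n)$ a.s., so the same lower bound holds for the Euclidean norm. □

### E. Proof of Theorem 3(b)

Put $W_k:=\|\mathbf x_k\|_{G_k}^2$, $\tau_k:=\mathbf u_k^TG_k^{-1}\mathbf u_k$, $\kappa:=N\log(1/\gamma)$, and

$$\ell_k:=\log(1+\tau_k/\gamma)=\log\frac{\det G_{k+1}}{\gamma^N\det G_k}.$$

A direct calculation from (2) and (3) gives the usual least-squares energy relation

$$W_{k+1}=\gamma W_k+\gamma\frac{(\mathbf u_k^T\mathbf x_k)^2}{\tau_k}\big[(1-\lambda)^2e^{\ell_k}-1\big].$$

Since $(\mathbf u_k^T\mathbf x_k)^2\le\tau_kW_k$, the condition $(1-\lambda)^2\le e^{-K\kappa}$ implies

$$W_{k+1}\le\gamma\exp\big((\ell_k-K\kappa)^+\big)W_k .\tag{E.1}$$

An ergodic Gaussian process has a spectral measure without atoms, so any finitely many samples have a joint density. Hence $\bar G_k\succ0$ a.s. Put

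$$D_k:=\frac{\det\bar G_k}{E\det\bar G_k},\qquad Q:=D_1-\gamma^ND_0\ge0,\qquad\bar\ell:=\log\frac{D_1}{\gamma^ND_0}.$$

Fact 1 applies to $D_0$ and $Q$ with $d=2N$, and $EQ=1-\gamma^N\le\kappa$. We claim that some $K>1$, depending only on $N$, satisfies

$$E(\bar\ell-K\kappa)^+\le\frac{\kappa}{2N}.\tag{E.2}$$

We use the inequality $(s-t)^+\le s^2/4t$ for $t>0$.

Suppose first that $\kappa\ge1$. Since $\bar\ell-\kappa=\log D_1-\log D_0$, the left side of (E.2) is at most $E\log^2D_0/(K-1)$. Fact 1 gives the claim.

Now let $\kappa<1$. Split $\bar\ell=\int_{\gamma^ND_0}^{D_1}ds/s$ into the part $\ell'$ over $s<\varepsilon$ and the remainder $\ell''\le Q/\varepsilon$. The variables $\log\min(D_0,\varepsilon)$ and $\log\min(D_1,\varepsilon)$ are integrable and have the same law. Therefore

$$E\ell'=E\int_{\gamma^ND_0}^{D_0}\mathbb 1_{\{s<\varepsilon\}}\frac{ds}s\le\kappa\Pr(D_0<e\varepsilon).$$

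Fact 1 now gives

$$E(\bar\ell-K\kappa)^+\le E\ell'+\frac{E(\ell'')^2}{4K\kappa}\le\kappa\Big[C_0d\,(e\varepsilon)^{1/d}+\frac{9^d}{4K\varepsilon^2}\Big].$$

Choosing first $\varepsilon$ and then $K$ proves (E.2).

Finally, $\|\bar G_k^{-1}\|\le(\operatorname{tr}\bar G_k)^{N-1}/\det\bar G_k$, so $\log^+\|\bar G_k^{-1}\|$ is integrable, and hence $o(k)$ a.s. By (4), $\bar G_k^{-1}G_k\to I$ a.s. Thus $\ell_k$ differs from its stationary version by $o(1)$.

The ergodic theorem, (E.1), and (E.2) give $\limsup_k k^{-1}\log W_k\le\frac12\log\gamma$ a.s. Since $\|\mathbf x_k\|^2\le\|G_k^{-1}\|W_k$, this proves (10) with $K_N:=KN/2$. □
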